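# Implicit Bias of Sequential Gradient Descent under Arbitrary Task Orderings and Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) run on one linear classification task at a time, when the tasks are jointly separable. Jung, Cho and Yun (2025) proved that the iterates equal $\ln(t)\hat w+O(1)$, where $\hat w$ is the joint max-margin solution. Their theorem needs a cyclic or uniformly random ordering, a small learning rate, and non-degenerate support vectors. For the logistic loss and its relatives, we replace all three hypotheses by one *necessary and sufficient* condition, which does not involve the learning rate. On non-degenerate data, it says that every task containing a support vector appears with positive lower density. We then turn to orderings and datasets for which the condition fails. If task $m$ receives $\Theta(t^{p_m})$ of the first $t$ steps, we expand the iterates up to $O(1)$ on every separable dataset, and the leading term is an SVM that demands margin $p_m$ on task $m$. Logarithmically rare tasks lead to a soft-margin SVM. Finally, for every ordering and horizon, we give matching upper and lower bounds on the distance from GD to an explicit projection scheme.

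## 1 Introduction

A continual learner is trained on one task at a time and is expected to solve all of them in the end. Revisiting old tasks is the simplest protection against forgetting. This raises two questions: how often must a task be revisited, and which classifier results from a given schedule?

Our starting point is the work of Jung et al. (2025) on *sequential GD* for jointly separable linear classification. Their main theorem states that
$$w_t=\ln(t)\,\hat w+O(1),\tag{1}$$
where $\hat w$ is the max-margin solution of the union of the tasks. Thus sequential training has the same implicit bias as joint training (Soudry et al., 2018).

Three hypotheses limit this theorem. First, the ordering is cyclic or uniformly random, with an equal budget of $K$ steps per stage. Second, the learning rate is small, of order at most $1/(MK)$ for $M$ cyclic tasks. Third, the support vectors are non-degenerate. Jung et al. leave large learning rates open, and they expect directional convergence to hold without non-degeneracy. Large learning rates have been treated for full-batch GD on non-degenerate data (Wu et al., 2023), and for the loss of SGD under independent uniform sampling (Emmanouilidis et al., 2026). Neither analysis covers general task orderings.

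In this work, we determine exactly when (1) holds and describe the iterates when it does not. For the logistic loss, both questions of Jung et al. are settled as special cases. We use no descent inequality. Our arguments rest on one deterministic lemma, an interval version of the perceptron cycling theorem. Appendix A discusses its origins and other related work.

### 1.1 Summary of Contributions

All results hold for every learning rate $\eta>0$.

- In Section 3, we characterize the pairs of a dataset and an ordering for which (1) holds (Theorem 3.1). On non-degenerate data, the residual is bounded exactly when the tasks containing support vectors have positive lower densities. It converges exactly when they have positive densities (Theorem 3.2). For arbitrary separable data and polynomial visit counts, we give the full expansion of $w_t$ (Theorem 3.3).
- In Section 4, we make no assumption on the ordering. Up to time $T$, GD stays within $O(\Delta(T)+\ln\ln T)$ of a projection scheme, where $\Delta(T)$ measures the imbalance of the ordering. A matching lower bound holds for each ordering (Theorem 4.1).
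- In Section 5, we treat tasks visited only logarithmically often. They enter the limit through a hinge penalty, and the learning rate then affects the limiting classifier (Theorem 5.1). We also characterize the orderings that give the max-margin direction on every dataset (Corollary 5.2).

## 2 Problem Setup

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$. We write $\ln_1t=\ln t$ and $\ln_{j+1}t=\ln\ln_jt$. Times are positive integers. Unnumbered constants $c,C>0$ may change between occurrences.

### 2.1 Continual Linear Binary Classification

There are finitely many points $x_i\in\mathbb R^d$, $i\in I$. Labels are absorbed into the points, so $w$ classifies $x_i$ correctly if $x_i^\top w>0$. Put $R=\max_i\|x_i\|$. The set $I$ is partitioned into nonempty **tasks** $I_0,\dots,I_{M-1}$, and $m(i)$ is the task containing $i$. Task $m$ has loss $\mathcal L_m(w)=\sum_{i\in I_m}\ell(x_i^\top w)$.

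An **ordering** is any sequence $m_1,m_2,\dots$ of tasks, with one entry per gradient step. Its **visit counts** are
$$N_m(t)=\#\{s<t: m_s=m\}.$$
A stage of $K$ steps is a run of $K$ equal entries, and stages may have different lengths. Our statements are deterministic, so they apply to each realization of a random or adaptive ordering. The two orderings of Jung et al. satisfy $N_m(t)/t\to1/M$, almost surely in the random case.

### 2.2 Algorithm: Sequential Gradient Descent

Let $g=-\ell'$. Starting from any $w_1$, sequential GD with learning rate $\eta>0$ performs
$$w_{t+1}=w_t-\eta\nabla\mathcal L_{m_t}(w_t)=w_t+\eta\sum_{i\in I_{m_t}}g(x_i^\top w_t)\,x_i.\tag{2}$$

## 3 Exact Conditions for Implicit Bias on Jointly Separable Tasks

### 3.1 Definitions and Assumptions

The following two assumptions hold throughout the paper.

**Assumption 3.1 (Joint Separability).** Some $w$ satisfies $x_i^\top w>0$ for all $i\in I$.

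**Assumption 3.2 (Loss Shape).** The loss is differentiable and tends to $0$ at $+\infty$. For some $G\ge1$ and all $\tau\in\mathbb R$,
$$G^{-1}\min\{1,e^{-\tau}\}\le g(\tau)\le G\min\{1,e^{-\tau}\}.$$

The logistic loss $\ell(\tau)=\ln(1+e^{-\tau})$ qualifies with $G=2$. Convexity is not required.

The **joint max-margin solution** and its set of **support vectors** are
$$\hat w=\arg\min\{\|w\|: x_i^\top w\ge1\ \ \forall i\in I\},\qquad S=\{i:x_i^\top\hat w=1\}.$$
A task is **supporting** if it meets $S$. The data are **non-degenerate** if $(x_i)_{i\in S}$ is linearly independent and $\hat w=\sum_{i\in S}\alpha_ix_i$ with all $\alpha_i>0$. This is equivalent to the non-degeneracy assumption of Jung et al. We need it only in Theorem 3.2.

### 3.2 Asymptotic Results: Which Orderings Give a Bounded Residual

We test an arbitrary separator $v$ as the candidate for the leading term. Add an artificial index $\star$ with $x_\star=-v$. For times $a\le b$, define
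$$\mu_i(a,b)=\sum_{\substack{a\le s<b\\ m_s=m(i)}}s^{-x_i^\top v}\quad(i\in I),\qquad \mu_\star(a,b)=\ln\frac ba.$$

**Theorem 3.1.** *Let $x_i^\top v>0$ for all $i\in I$. For every ordering, learning rate and initial point, the following are equivalent.*

1. *$w_t=\ln(t)\,v+O(1)$.*
2. *For every $u\in\mathbb R^d$ there is $C$ such that, for all $a\le b$,*
$$\sum_{\substack{i\in I\cup\{\star\}\\ x_i^\top u>0}}\mu_i(a,b)\ \le\ C\Bigg(1+\sum_{\substack{i\in I\cup\{\star\}\\ x_i^\top u<0}}\mu_i(a,b)\Bigg).\tag{3}$$

The proof is in Appendix D.1. The choice $v=\hat w$ characterizes (1). Condition (3) asks that the two sides of every hyperplane through the origin carry comparable mass over every time interval. Only the signs of $x_i^\top u$ matter, so there are finitely many inequalities to check. In particular, whether (1) holds does not depend on $\eta$, $w_1$, or the choice of loss.

On non-degenerate data, the condition reduces to counting visits.

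**Theorem 3.2.** *Suppose the data are non-degenerate, and let $\rho_t=w_t-\ln(t)\hat w$. For every ordering, learning rate and initial point:*

1. *$\rho_t$ is bounded if and only if $\liminf_t N_m(t)/t>0$ for every supporting task $m$.*
2. *Suppose also that $e^\tau g(\tau)\to1$ as $\tau\to\infty$. Then $\rho_t$ converges if and only if $N_m(t)/t$ has a limit $\pi_m>0$ for every supporting task $m$. In that case $\eta\,\pi_{m(i)}\exp(-x_i^\top\rho_\infty)=\alpha_i$ for all $i\in S$.*

The proof is in Appendix D.2. Non-supporting tasks may be scheduled arbitrarily, and supporting tasks may be absent for a constant fraction of the elapsed time. For example, cycling through $M\ge2$ tasks while doubling the stage length each time gives a bounded residual that does not converge.

### 3.3 Asymptotic Results: Degenerate Data and Polynomially Rare Tasks

Positive density does not imply (1) on degenerate data. Take task $0$ to be $\{(1,0)\}$ and task $1$ to be $\{(1,1)\}$. By Theorem 3.1, (1) holds exactly when $\sum_{t:m_t=1}1/t<\infty$. It therefore fails for the cyclic ordering. We now identify the missing terms, while also allowing tasks of density zero.

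Fix exponents $p_m\in(0,1]$. Put $q_{i,1}=p_{m(i)}$, and $q_{i,j}=1$ for $j\ge2$. Start with $V_0=\{0\}$ and $S_0^0=I$. As long as $S^0_{j-1}\ne\emptyset$, define
$$v_j=\arg\min\{\|w\|:\ w\perp V_{j-1},\ \ x_i^\top w\ge q_{i,j}\ \ \forall i\in S^0_{j-1}\}.\tag{4}$$
Let $S_j^+$ consist of the indices whose multiplier is positive in at least one KKT solution of (4). Let $S_j^0$ consist of the other indices in $S_{j-1}^0$ whose constraints are tight. Set $V_j=V_{j-1}+\operatorname{span}\{x_i:i\in S_j^+\}$.

**Theorem 3.3.** *The programs (4) are feasible, and the recursion ends after $J\le d$ levels. If $N_m(t)=\Theta(t^{p_m})$ for every $m$, then for every learning rate and initial point,*
$$w_t=\sum_{j=1}^J\ln_j(t)\,v_j+O(1).$$
*Moreover, $\mathcal L_m(w_t)=O(t^{-p_m})$, and this order is exact if task $m$ meets $S_1^+$.*

The proof is in Appendix D.3. For small-step full-batch GD, this type of iterated-logarithm expansion is due to Soudry et al. (2018).

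If all $p_m=1$, then $v_1=\hat w$. Hence cyclic and random orderings yield the max-margin direction and loss $\Theta(1/t)$ on every separable dataset, for every $K$ and $\eta$. In general, $v_1$ is a *cost-sensitive SVM*: the margin required of a task is the exponent of its visit count.

**Remark on Assumption 3.2.** In this section, the upper bound on $g(\tau)$ for $\tau<0$ serves only to keep $\|w_{t+1}-w_t\|$ bounded. The results therefore also cover the non-Lipschitz losses with $\ell'<0$ allowed by Jung et al., on any run with bounded steps. Their Theorem 3.1 provides bounded steps in their cyclic setting.

## 4 Arbitrary-Order Learning: Non-Asymptotic Results

Visit counts need not have growth exponents. In that case we compare GD with a path that responds to the counts as they change. Let
$$h_m(t)=\ln(1+N_m(t)),\qquad H(t)=\sum_m h_m(t),$$
and define
$$\mathcal C_t=\{w:x_i^\top w\ge h_{m(i)}(t)\ \ \forall i\in I\},\qquad z_1=0,\qquad z_{t+1}=\Pi_{\mathcal C_{t+1}}(z_t).\tag{5}$$
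This is the catching-up scheme for the sweeping process of Moreau (1977). It involves neither the loss nor the learning rate. Unlike GD, it enforces the constraints of all tasks at every step.

**Definition 4.1 (Imbalance).** For $\Lambda\ge1$, let $\Delta_\Lambda(T)$ be the least integer $D\ge1$ such that, for all tasks $m$ and all $a<b\le T$,
$$H(b)-H(a)\ge D\quad\Longrightarrow\quad N_m(b)-N_m(a)\ge\Lambda D+e^{-D}N_m(a).\tag{6}$$

The imbalance measures how far the logarithmic counts can advance while some task is neglected. It is finite, since (6) is vacuous for $D>H(T)$.

**Theorem 4.1.** *Let $E(T)=\max_{t\le T}\|w_t-z_t\|$, with $z_t$ given by (5).*

1. *Fix the data, the loss, $\eta$ and $w_1$, and put $\Lambda=\max\{1,2G\|\hat w\|^2/\eta\}$. There is $C$ such that, for every ordering and every $T\ge3$,*
$$E(T)\le C\big(\Delta_\Lambda(T)+\ln\ln T\big).$$
2. *Fix $M$, the loss, $\eta$ and $\Lambda\ge1$, and let $w_1=0$. There are a separable dataset with three points per task and constants $c,C>0$ such that, for every ordering and every $T\ge3$,*
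$$E(T)\ge c\big(\Delta_\Lambda(T)+\ln\ln T\big)-C.$$

The proof is in Appendix E. Part 1 chooses $\Lambda$ from the data, and part 2 chooses the data from $\Lambda$. Together they give an exact statement for each ordering and each function $\psi\ge1$. We have $E(T)=O(\psi(T))$ on all separable datasets if and only if $\Delta_\Lambda(T)+\ln\ln T=O(\psi(T))$ for all $\Lambda\ge1$.

For the cyclic ordering with budget $K$, we have $|h_m-h_{m'}|\le\ln(1+K)$. This gives $\Delta_\Lambda(T)=O(\ln(2K))$, so $E(T)=O(\ln(2K)+\ln\ln T)$ uniformly in $K$ and $T$.

## 5 Beyond Polynomial Replay

Theorem 3.3 suggests that a task with exponent $0$ receives a nonnegative normalized margin. This can fail when the number of visits is logarithmic, because each gradient step has bounded length.

**Definition 5.1.** Task $m$ is **rare** with rate $c_m\in[0,\infty)$ if $N_m(t)/\ln t\to c_m$. It is **frequent** with exponent $p_m\in[0,1]$ if $h_m(t)/\ln t\to p_m$ and
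$$\frac{N_m(t)-N_m(\lceil t^{1-\epsilon}\rceil)}{\ln t}\to\infty\qquad\text{for every }\epsilon\in(0,1).$$

The displayed condition is automatic when $p_m>0$. It also holds when $N_m(t)\sim(\ln t)^k$ with $k>1$.

**Theorem 5.1.** *Let $\ell$ be the logistic loss, and suppose every task is rare or frequent. For every learning rate and initial point, $w_t/\ln t$ converges to the unique solution of*
$$\min_w\ \frac12\|w\|^2+\eta\sum_{m\ \mathrm{rare}}c_m\sum_{i\in I_m}\max\{0,-x_i^\top w\}\quad\text{subject to}\quad x_i^\top w\ge p_{m(i)}\ \text{ for frequent }m(i).\tag{7}$$

For example, let task $0$ be $\{(1,0)\}$ and task $1$ be $\{(-1,1)\}$, so that $\hat w=(1,2)$. If $N_1(t)=\Theta(t^p)$ with $0<p<1$, the limit is $(1,1+p)$. If $N_1(t)\sim c\ln t$, the limit is $(1,\min\{1,\eta c\})$. When $\eta c<1$, task $1$ is misclassified at all large times, although it is replayed infinitely often.

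**Corollary 5.2.** *For the logistic loss and any $\eta>0$, an ordering gives $w_t/\|w_t\|\to\hat w/\|\hat w\|$ on every separable dataset if and only if $N_m(t)=t^{1-o(1)}$ for every $m$.*

Both results are proved in Appendix F.

## 6 Conclusion

We characterized when sequential GD follows the joint max-margin solution up to a bounded residual. We also showed how unequal replay changes the learned classifier. Polynomial visit counts set the margins of a hard-margin SVM, while logarithmic counts set the penalties of a soft-margin SVM.

**Future Works.** Our data-dependent constants come from a compactness argument and are not explicit. Quantitative bounds on them remain open, as do extensions to non-separable tasks and nonlinear models.

## Appendix A: Other Related Works

**Theoretical Results on Continual Classification.** Evron et al. (2023) relate weakly regularized continual learning to projections onto the margin set of the current task. Schliserman et al. (2026) extend this to homogeneous networks. Both train each task to convergence. Scheme (5) instead describes unregularized gradient steps, and it projects onto a joint margin set that moves with time.

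**Implicit Bias of GD for Linear Classification.** Soudry et al. (2018) introduced the method of bounding the residual around a logarithmic reference path. The recursion (4) adapts their treatment of degenerate data. Ji and Telgarsky (2019) handle general datasets with small full-batch steps, and Nacson et al. (2019) handle small-step SGD. Wu et al. (2023) allow any full-batch learning rate when the support vectors span the data and have positive multipliers. They also show that the exponential loss can diverge at large learning rates, so some growth restriction on $g$ is needed.

Constant importance weights do not change the limiting direction under exponential tails. This has motivated modified losses (Kini et al., 2021; Wang et al., 2022), the first of which leads to a cost-sensitive SVM. In Theorem 3.3, such an SVM arises from the ordering alone.

**Boundedness Theorems.** The perceptron cycling theorem bounds the perceptron iterates on any finite set of vectors (Block and Levin, 1970; Amaldi and Hauser, 2005). Related Lipschitz estimates for polyhedral Skorokhod maps use a convex body whose normals are compatible with the given vectors (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). The geometric idea in Lemma C.1 comes from this literature. We need a version whose hypothesis concerns net displacement over time intervals, and we prove it in full.

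## Appendix B: Brief Overview of Jung et al. (2025) and Comparisons

Let $\ell$ be $\beta$-smooth, let $\phi=1/\|\hat w\|$, and let $\sigma_{\max}$ be the largest singular value of the data matrix. For cyclic orderings, non-degenerate data and tight exponential tails, Theorem 3.2 of Jung et al. proves (1) under
$$\eta<\frac{\phi^2}{2K\beta\sigma_{\max}^3(M\phi+\sigma_{\max})}.$$
Their Theorem 4.2 is the counterpart for uniformly random orderings. They count stages rather than steps, which changes $\ln t$ by a bounded amount.

Their cyclic proof treats a cycle as a perturbed full-batch step. It derives a descent inequality and then controls the squared Euclidean norm of the residual. The first part requires a small learning rate and regular visits. Our proof uses a polyhedral potential instead, whose increments have no second-order term. Bounded steps then suffice, and irregular visits enter only through sums over intervals.

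## Appendix C: Key Lemmas

Define the weight accumulated by point $i$ during $[a,b)$ as
$$A_i(a,b)=\eta\sum_{\substack{a\le s<b\\ m_s=m(i)}}g(x_i^\top w_s),\qquad\text{so that}\qquad w_b-w_a=\sum_{i\in I}A_i(a,b)\,x_i.\tag{8}$$
Say that $r$ is **$B$-aligned with $u$** if
$$\operatorname{sign}(x_i^\top u)\,x_i^\top r\ge B\qquad\text{for every }i\in I\text{ with }x_i^\top u\ne0.$$
In each application, $r_t$ is the difference between $w_t$ and a reference path. Alignment makes the weights small for points that push along $u$, and large for points that push against it. The first lemma turns this one-dimensional information into a bound on $\|r_t\|$.

### C.1 Confinement

**Lemma C.1.** *There are a finite set $U\subset\mathbb R^d$ and a constant $\kappa$, depending only on the data, with the following property. Let $B,Q\ge0$, and let $r_{t_0},\dots,r_T$ satisfy:*

1. *$\|r_{t_0}\|\le Q$, and $\|r_{t+1}-r_t\|\le Q$ for $t_0\le t<T$;*
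2. *$u^\top(r_b-r_a)\le Q$ whenever $u\in U$, $t_0\le a<b\le T$, and $r_a,\dots,r_{b-1}$ are all $B$-aligned with $u$.*

*Then $\|r_t\|\le\kappa(B+Q)$ for $t_0\le t\le T$.*

*Proof.* **Step 1: Construction of $U$.** For a unit vector $e$, consider the set of $r$ with $(x_i^\top e)(x_i^\top r)>0$ whenever $x_i^\top e\ne0$. It is an open neighborhood of $e$. The cap $\{r:\|r\|=1,\ \lambda e^\top r\ge1\}$ shrinks to $\{e\}$ as $\lambda\downarrow1$. Choose $\lambda_e\in(1,2]$ for which the cap lies in that neighborhood, and set $u_e=\lambda_ee$.

The open sets $\{r:u_e^\top r>1\}$ cover the unit sphere. Let $U$ consist of the vectors $u_e$ from a finite subcover. By compactness and homogeneity, there is $\delta\in(0,1]$ such that, for all $r$:

- (a) $\max_{u\in U}u^\top r\ge(1+\delta)\|r\|$;
- (b) if $u\in U$ and $u^\top r\ge\|r\|$, then $r$ is $\delta\|r\|$-aligned with $u$.

**Step 2: The potential.** Let $\Phi_u(t)$ be the minimum of $u^\top r_a$ over those $a\in[t_0,t]$ for which $r_s$ is $B$-aligned with $u$ for all $a\le s<t$. The choice $a=t$ is always allowed. By hypothesis 2,
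$$u^\top r_t-Q\le\Phi_u(t)\le u^\top r_t.$$
If $r_t$ is $B$-aligned with $u$, every $a$ allowed at time $t$ remains allowed at time $t+1$. In that case $\Phi_u(t+1)\le\Phi_u(t)$.

Set $\Phi=\max_{u\in U}\Phi_u$. By (a) and $\|u\|\le2$,
$$(1+\delta)\|r_t\|-Q\le\Phi(t)\le2\|r_t\|.\tag{9}$$

**Step 3: Induction.** Put $\varrho=(B+(R+1)Q)/\delta$. If $\|r_{t+1}\|<\varrho$, then $\Phi(t+1)\le2\varrho$. Otherwise, let $u$ attain $\Phi(t+1)$. By (9),
$$u^\top r_{t+1}\ge\Phi(t+1)\ge\|r_{t+1}\|.$$
By (b), $r_{t+1}$ is $(B+RQ)$-aligned with $u$. Hypothesis 1 then shows that $r_t$ is $B$-aligned with $u$, so
$$\Phi(t+1)=\Phi_u(t+1)\le\Phi_u(t)\le\Phi(t).$$
Since $\Phi(t_0)\le2Q\le2\varrho$, we obtain $\Phi(t)\le2\varrho$ throughout. By (9), $\|r_t\|\le2\varrho+Q$. ∎

### C.2 A Criterion for a Bounded Residual

**Lemma C.2.** *Let $(z_t)_{t\ge t_0}$ be any sequence with bounded increments and $x_i^\top z_t\to\infty$ for all $i\in I$. Put*
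$$\mu_i(a,b)=\sum_{\substack{a\le s<b\\ m_s=m(i)}}e^{-x_i^\top z_s},\qquad P_u=\sum_{i\in I:\ x_i^\top u>0}\mu_i.$$
*Then $r_t=w_t-z_t$ is bounded if and only if, for every $u$, there is $\Gamma\ge1$ with*
$$\sup_{t_0\le a\le b}\Big\{\Gamma^{-1}P_u(a,b)-\Gamma P_{-u}(a,b)-u^\top(z_b-z_a)\Big\}<\infty.\tag{10}$$

*Proof.* Suppose $r_t$ is bounded. Then $x_i^\top w_t\to\infty$, so $g(x_i^\top w_t)/e^{-x_i^\top z_t}$ stays between two positive constants. Thus $c\mu_i\le A_i\le C\mu_i$ on all intervals. By (8), for large $\Gamma$ the expression in (10) is at most $u^\top(r_b-r_a)$, which is bounded.

Conversely, (10) is preserved when $\Gamma$ increases, so one $\Gamma$ serves all $u\in U$. Choose $B\ge0$ such that
$$\eta Ge^{-B}|x_i^\top u|\le\Gamma^{-1},\qquad \eta G^{-1}e^{B}|x_i^\top u|\ge\Gamma$$
whenever $u\in U$ and $x_i^\top u\ne0$. Then choose $t_1\ge t_0$ with $x_i^\top z_t\ge B$ for all $i$ and $t\ge t_1$.

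Suppose $a\ge t_1$ and $r_s$ is $B$-aligned with $u\in U$ throughout $[a,b)$. On this interval, Assumption 3.2 gives
$$A_i\le\eta Ge^{-B}\mu_i\ \text{ if }x_i^\top u>0,\qquad A_i\ge\eta G^{-1}e^{B}\mu_i\ \text{ if }x_i^\top u<0.$$
By (8), $u^\top(r_b-r_a)$ is at most the expression in (10). The increments of $r_t$ are bounded. Hence Lemma C.1 applies from time $t_1$, with $Q$ independent of $T$. ∎

### C.3 Counting Visits

**Lemma C.3.** *Suppose $N_m(t)=\Theta(t^p)$ with $p>0$. Let $f:[t_0,\infty)\to(0,\infty)$ be nonincreasing, with $\inf_tf(2t)/f(t)>0$. There is $C$ such that, for all $t_0\le a\le b$,*
$$C^{-1}\int_a^b\frac{f(s)}s\,ds-C\le\sum_{\substack{a\le s<b\\ m_s=m}}s^{-p}f(s)\le C\int_a^b\frac{f(s)}s\,ds+C.$$

*Proof.* For a sufficiently large integer $L$, we have $N_m(Lt)-N_m(t)=\Theta(t^p)$. So for large $t$, both the sum and the integral over $[t,Lt)$ are $\Theta(f(t))$. Tile $[a,b)$ with consecutive blocks of this form. What remains is a bounded initial segment and at most one incomplete block. These contribute $O(1)$ to both quantities. ∎

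## Appendix D: Proofs for Section 3

### D.1 Characterization of Bounded Residuals (Proof of Theorem 3.1)

Apply Lemma C.2 to $z_t=\ln(t)v$. The two definitions of $\mu_i$ agree, and $-u^\top(z_b-z_a)=(x_\star^\top u)\mu_\star(a,b)$. The expression in (10) is therefore $\sum_{i\in I\cup\{\star\}}k_i\mu_i(a,b)$, where $k_i$ has the sign of $x_i^\top u$. If this expression is bounded above, (3) follows.

Conversely, assume (3), and call its two sums $\Sigma_+$ and $\Sigma_-$. If no coefficient is positive, or none is negative, (10) is immediate. Otherwise, let $k_+$ be the largest positive coefficient and $k_-$ the smallest absolute value of a negative one. Then
$$\sum_ik_i\mu_i\le k_+\Sigma_+-k_-\Sigma_-\le Ck_++(Ck_+-k_-)\Sigma_-.$$
Every nonzero coefficient other than $k_\star$ equals $\Gamma^{-1}$ or $-\Gamma$. Hence $k_+/k_-\to0$ as $\Gamma\to\infty$, and (10) holds for large $\Gamma$. ∎

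### D.2 Density Conditions (Proof of Theorem 3.2)

Take $v=\hat w$. For $i\in I\setminus S$, we have $x_i^\top\hat w>1$, so $\mu_i$ is uniformly bounded.

**Part 1, sufficiency.** Lemma C.3 with $p=1$ and $f=1$ shows that $1+\mu_i$ and $1+\mu_\star$ agree up to constant factors for every $i\in S$. Also,
$$x_\star+\sum_{i\in S}\alpha_ix_i=0$$
with positive coefficients. So if some index in $S\cup\{\star\}$ has $x_i^\top u>0$, another has $x_i^\top u<0$. This proves (3).

**Part 1, necessity.** Fix $j\in S$. By linear independence, there is $u$ with $x_j^\top u=-1$ and $x_i^\top u=0$ for $i\in S\setminus\{j\}$. Then $x_\star^\top u=\alpha_j>0$, and (3) gives
$$\ln(b/a)\le C\big(1+\mu_j(a,b)\big)\le C\big(1+N_{m(j)}(b)/a\big).$$
For large $b$, take $a=\lfloor e^{-2C}b\rfloor$. It follows that $N_{m(j)}(b)\ge a$.

**Part 2, necessity.** Suppose $\rho_t\to\rho_\infty$. The contributions of non-support vectors to (2) are summable. With the same $u$, convergence of $u^\top\rho_t$ shows that the series
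$$\sum_t\Big(\eta g(x_j^\top w_t)\mathbf 1\{m_t=m(j)\}-\frac{\alpha_j}t\Big)$$
converges. By Kronecker's lemma,
$$\frac1T\sum_{t<T}\eta\,t\,g(x_j^\top w_t)\mathbf 1\{m_t=m(j)\}\to\alpha_j.$$
Since $t\,g(x_j^\top w_t)\to\exp(-x_j^\top\rho_\infty)$, we obtain $N_{m(j)}(T)/T\to\alpha_j\exp(x_j^\top\rho_\infty)/\eta>0$. This also proves the formula in the theorem.

**Part 2, sufficiency.** By part 1, $\rho_t$ is bounded. Let $V=\operatorname{span}\{x_i:i\in S\}$. The component of $\rho_t$ in $V^\perp$ has summable increments, so it converges. The component $y_t=\Pi_V\rho_t$ satisfies
$$y_{t+1}-y_t=\frac1t\Big(\eta\sum_{i\in S\cap I_{m_t}}e^{-x_i^\top y_t}x_i-\hat w+o(1)\Big).$$
On $V$, define
$$F(y)=\sum_{i\in S}\big(\eta\pi_{m(i)}e^{-x_i^\top y}+\alpha_ix_i^\top y\big).$$
The numbers $x_i^\top y$, $i\in S$, are coordinates on $V$. Thus $F$ has a unique minimizer $y_*$ and is strongly convex on each ball.

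Fix a small $\epsilon>0$, and let $t'=\lceil(1+\epsilon)t\rceil$. For all large $t$, the sequence $y_s$ varies by $O(\epsilon)$ on $[t,t']$, and every supporting task satisfies
$$\sum_{t\le s<t',\ m_s=m}\frac1s=\pi_m\epsilon+O(\epsilon^2).$$
The implied constants do not depend on $\epsilon$. Summing the increments gives $y_{t'}=y_t-\epsilon\nabla F(y_t)+O(\epsilon^2)$. Hence
$$\|y_{t'}-y_*\|^2\le(1-c\epsilon)\|y_t-y_*\|^2+C\epsilon^2.$$
Iterate $t\mapsto t'$ and use the $O(\epsilon)$ variation between these times. This gives $\limsup_t\|y_t-y_*\|^2=O(\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎

### D.3 Full Expansion (Proof of Theorem 3.3)

**Step 1: The recursion.** Level $1$ is feasible, since $\hat w$ satisfies its constraints. Suppose level $j$ is feasible. Averaging KKT solutions gives
$$v_j=\sum_{i\in S_j^+}\alpha_ix_i+y,\qquad\alpha_i>0,\quad y\in V_{j-1}.\tag{11}$$
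Thus $0\ne v_j\in V_j\cap V_{j-1}^\perp$, and $\dim V_j>\dim V_{j-1}$.

Suppose $S_j^0\neq\emptyset$ and level $j+1$ is infeasible. Gordan's alternative, applied in $V_j^\perp$, gives numbers $\gamma_i\ge0$, not all zero, with $\sum_{i\in S_j^0}\gamma_ix_i\in V_j$. Write this relation as
$$\sum_{i\in S_j^0}\gamma_ix_i-\sum_{i\in S_j^+}\beta_ix_i-y'=0,\qquad y'\in V_{j-1}.$$
Adding a small positive multiple of it to (11) gives a KKT solution with a positive multiplier on $S_j^0$. This contradicts the definition of $S_j^0$. So all levels are feasible, and $J\le d$.

**Step 2: The masses.** Let $z_t=\sum_j\ln_j(t)v_j$ for $t\ge t_0$, where $\ln_Jt_0\ge1$. Put
$$f_j(t)=\prod_{k=1}^{j-1}\frac1{\ln_kt},\qquad\delta_j=\ln_jb-\ln_ja=\int_a^b\frac{f_j(s)}s\,ds.$$

If $i\in S_j^+$, then $x_i^\top v_k=q_{i,k}$ for $k\le j$, and $x_i^\top v_k=0$ for $k>j$. Therefore $e^{-x_i^\top z_t}=t^{-p_{m(i)}}f_j(t)$, and Lemma C.3 gives
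$$C^{-1}\delta_j-C\le\mu_i(a,b)\le C\delta_j+C.\tag{12}$$

Any index $i$ outside $\bigcup_jS_j^+$ is slack at some level $j$ and tight at all earlier levels. For some $\epsilon>0$,
$$e^{-x_i^\top z_t}\le C\,t^{-p_{m(i)}}f_j(t)\,e^{-\epsilon\ln_jt}.$$
The substitution $\tau=\ln_js$ shows that $\int^\infty f_j(s)e^{-\epsilon\ln_js}\,ds/s<\infty$. By Lemma C.3, $\mu_i$ is uniformly bounded for these indices. In both cases $x_i^\top z_t\to\infty$.

**Step 3: The criterion.** Fix $u$. If $u\perp V_J$, then $P_u$ is bounded and $u^\top z_t=0$, so (10) holds.

Otherwise, let $j$ be the first level with $u\not\perp V_j$. For $k>j$, we have $f_k/f_j\to0$, so $\delta_k\le\epsilon\delta_j+C_\epsilon$ for every $\epsilon>0$. Consequently,
$$P_u\le C(1+\delta_j),\qquad u^\top(z_b-z_a)\ge(u^\top v_j-\epsilon)\delta_j-C_\epsilon$$
for every $\epsilon>0$. There are two cases.

- If $x_i^\top u<0$ for some $i\in S_j^+$, then $P_{-u}\ge C^{-1}\delta_j-C$ by (12). Thus (10) holds for large $\Gamma$.
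- Otherwise, $x_i^\top u\ge0$ on $S_j^+$, with at least one strict inequality. By (11), $u^\top v_j>0$. Taking $\epsilon=u^\top v_j/2$ and $\Gamma$ large again gives (10).

Lemma C.2 now gives $w_t=z_t+O(1)$. The loss bounds follow from the estimates on $e^{-x_i^\top z_t}$ in Step 2, since $\ell(\tau)=\Theta(e^{-\tau})$ as $\tau\to\infty$. ∎

## Appendix E: Proofs for Section 4

### E.1 Upper Bound (Proof of Theorem 4.1, Part 1)

Let $d_t=H(t+1)-H(t)\le\ln2$. The KKT conditions for the projection (5) give
$$z_{t+1}-z_t=\sum_i\lambda_i(t)x_i,\qquad\lambda_i(t)\ge0,$$
where $\lambda_i(t)>0$ implies $x_i^\top z_{t+1}=h_{m(i)}(t+1)$. Since $z_t+d_t\hat w\in\mathcal C_{t+1}$,
$$\|z_{t+1}-z_t\|\le\|\hat w\|d_t,\qquad\sum_i\lambda_i(t)\le\hat w^\top(z_{t+1}-z_t)\le\|\hat w\|^2d_t.\tag{13}$$

Set $r_t=w_t-z_t$, $D=\Delta_\Lambda(T)$, $C_1=2+2R\|\hat w\|$, and
$$B=(C_1+1+\Lambda)D+\ln(1+\ln T).$$
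Suppose $r_s$ is $B$-aligned with $u\in U$ throughout $[a,b)$, where $b\le T$. We bound each term of
$$u^\top(r_b-r_a)=\sum_i(x_i^\top u)\Big(A_i(a,b)-\sum_{a\le s<b}\lambda_i(s)\Big).$$
Write $m=m(i)$.

**Case 1: $x_i^\top u>0$.** Here $x_i^\top w_s\ge h_m(s)+B$. Therefore
$$A_i(a,b)\le\eta Ge^{-B}\sum_{k=1}^T\frac1k\le\eta G.$$

**Case 2: $x_i^\top u<0$.** Split $[a,b)$ greedily into blocks $[a',b')$ with $D\le H(b')-H(a')\le2D$, and a remainder on which $H$ grows by less than $D$. We claim that $A_i(a',b')\ge\sum_{a'\le s<b'}\lambda_i(s)$ on each block.

This is clear if $\lambda_i$ vanishes on the block. Otherwise, constraint $i$ is tight at some time in $(a',b']$. By (13), $x_i^\top z_s\le h_m(a')+C_1D$ throughout the block. Alignment then gives
$$g(x_i^\top w_s)\ge G^{-1}\min\Big\{1,\frac{e^{B-C_1D}}{1+N_m(a')}\Big\}.$$
By (6) and $\Lambda D\ge1$, the number of visits to $m$ in the block is at least $\Lambda D$ and at least $e^{-D}(1+N_m(a'))$. Hence
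$$A_i(a',b')\ge\frac\eta G\min\{\Lambda D,\,e^{B-(C_1+1)D}\}=\frac{\eta\Lambda D}G\ge2D\|\hat w\|^2.$$
The claim follows from (13). Adding the remainder gives
$$\sum_{a\le s<b}\lambda_i(s)-A_i(a,b)\le D\|\hat w\|^2.$$

The two cases show that $u^\top(r_b-r_a)\le CD$. The initial value and the increments of $r_t$ are bounded independently of the ordering. Lemma C.1 with $Q=CD$ proves the bound. ∎

### E.2 Lower Bound (Proof of Theorem 4.1, Part 2)

**The dataset.** Let $\gamma=4\eta G\Lambda$. Choose a basis $\xi_0,\dots,\xi_{M-1}$ of $\mathbb R^M$ whose Gram matrix is the inverse of $\gamma(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$. Add $M$ further mutually orthogonal planes, with orthonormal bases $(e_m,e_m')$. Task $m$ consists of $\xi_m$, $e_m$ and $e_m+e_m'$. The $3M$ points are linearly independent, hence separable.

On this dataset,
$$z_t=\sum_m\gamma\big(h_m(t)+H(t)\big)\xi_m+\sum_mh_m(t)\,e_m.$$
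Indeed, this path starts at $0$ and makes every constraint tight. Its increments are nonnegative combinations of data points, so it satisfies the KKT conditions of (5). Write $E=E(T)$.

**The imbalance term.** Let $A_{\xi_m}$ denote the weight (8) of the point $\xi_m$. Comparing coefficients in the basis $(\xi_m)$ gives
$$\big|A_{\xi_m}(1,t)-\gamma(h_m(t)+H(t))\big|\le C_2E\qquad(t\le T),$$
where $C_2$ depends only on the data. Take $D=1+\lceil\max\{R,4C_2/\gamma\}E\rceil$.

Suppose $a<b\le T$ and $H(b)-H(a)\ge D$. For every $m$,
$$A_{\xi_m}(a,b)\ge\gamma D-2C_2E\ge\gamma D/2=2\eta G\Lambda D.$$
Let $\nu=N_m(b)-N_m(a)$. Since $\xi_m^\top w_s\ge h_m(a)-RE$ on $[a,b)$, we also have
$$A_{\xi_m}(a,b)\le\eta G\,\nu\min\Big\{1,\frac{e^{D}}{1+N_m(a)}\Big\}.$$
Thus $\nu\ge2\Lambda D$ and $\nu\ge2e^{-D}N_m(a)$. Averaging these inequalities gives (6). Hence $\Delta_\Lambda(T)\le D\le C(1+E)$.

**The $\ln\ln T$ term.** Let $m$ be a most visited task before time $T$. Then $h_m(T)\ge\ln(1+(T-1)/M)\ge(\ln T)/M$. For $s\le T$, we have $(e_m+e_m')^\top w_s\le h_m(s)+2E$. Only the point $e_m+e_m'$ contributes to the $e_m'$ coordinate of $w_T$, so
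$$E\ge{e_m'}^\top w_T\ge\frac{\eta e^{-2E}}G\sum_{k=1}^{N_m(T)}\frac1k\ge\frac{\eta e^{-2E}}{GM}\ln T.$$
Since $E\le e^E$, it follows that $3E\ge\ln\ln T-C$. Combining the two bounds proves the result. ∎

## Appendix F: Proofs for Section 5

### F.1 Soft-Margin Limit (Proof of Theorem 5.1)

Program (7) is feasible and strongly convex. Its solution $v$ satisfies $v=\sum_i\alpha_ix_i$ with $\alpha_i\ge0$. Writing $m=m(i)$, the remaining KKT conditions are as follows.

- If $m$ is frequent, then $x_i^\top v\ge p_m$, with equality when $\alpha_i>0$.
- If $m$ is rare, then $\alpha_i\le\eta c_m$. Moreover, $\alpha_i=0$ when $x_i^\top v>0$, and $\alpha_i=\eta c_m$ when $x_i^\top v<0$.

Fix $\epsilon\in(0,1)$. Let $r_t=w_t-\ln(t)v$ and $B=\epsilon\ln T$. We claim that, for all large $T$,
$$\operatorname{sign}(x_i^\top u)\big(A_i(a,b)-\alpha_i\ln(b/a)\big)\le(1+\alpha_i)\,\epsilon\ln T\tag{14}$$
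whenever $b\le T$ and $r_s$ is $B$-aligned with $u$ throughout $[a,b)$.

Put $\nu=N_m(b)-N_m(a)$. All estimates below are uniform in $a$ and $b$. For a rare task, $\sup_{s\le T}|N_m(s)-c_m\ln s|=o(\ln T)$, so
$$\nu=c_m\ln(b/a)+o(\ln T).\tag{15}$$

**Case 1: $m$ is frequent and $x_i^\top u>0$.** Here $x_i^\top w_s\ge p_m\ln s+B$. Since $N_m(s)=O(s^{p_m+\epsilon/2})$, summation over dyadic intervals gives
$$A_i(a,b)\le\eta T^{-\epsilon}\sum_{s<T,\ m_s=m}s^{-p_m}=O(T^{-\epsilon/2}).$$

**Case 2: $m$ is frequent and $x_i^\top u<0$.** Inequality (14) is immediate if $\alpha_i=0$ or $b/a\le T^\epsilon$. Otherwise, $x_i^\top v=p_m$, $b>T^\epsilon$, and $a<b^{1-\epsilon}$. Definition 5.1 then gives $\nu/\ln T\to\infty$, and $\nu\ge b^{p_m-\epsilon/2}$ for large $T$. Since $x_i^\top w_s\le p_m\ln b-B$,
$$A_i(a,b)\ge\frac\eta2\,\nu\min\{1,b^{-p_m}T^\epsilon\}\ge\frac\eta2\min\{\nu,T^{\epsilon/2}\}\ge\alpha_i\ln T.$$

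**Case 3: $m$ is rare and $x_i^\top u>0$.** If $x_i^\top v\ge0$, then $A_i(a,b)\le\eta\nu T^{-\epsilon}=o(1)$. If $x_i^\top v<0$, then (15) gives
$$A_i(a,b)\le\eta\nu=\alpha_i\ln(b/a)+o(\ln T).$$

**Case 4: $m$ is rare and $x_i^\top u<0$.** We may assume $\alpha_i>0$. Then $x_i^\top v\le0$, so $x_i^\top w_s\le-B$. Using $g(\tau)\ge1-e^\tau$ and (15),
$$A_i(a,b)\ge\eta\nu(1-T^{-\epsilon})\ge\alpha_i\ln(b/a)-o(\ln T).$$

This proves (14). By (8), Lemma C.1 applies for large $T$ with $Q=C\epsilon\ln T$, where $C$ does not depend on $\epsilon$. Thus
$$\limsup_{T\to\infty}\frac{\|r_T\|}{\ln T}\le\kappa(1+C)\epsilon.$$
Letting $\epsilon\to0$ completes the proof. ∎

### F.2 Directional Convergence on Every Dataset (Proof of Corollary 5.2)

If $N_m(t)=t^{1-o(1)}$ for all $m$, every task is frequent with exponent $1$. Theorem 5.1 then gives $w_t/\ln t\to\hat w$.

Conversely, let task $m$ consist of the $m$-th standard basis vector of $\mathbb R^M$, so that $\hat w=(1,\dots,1)$. By time $t$, coordinate $m$ has performed $N_m(t)$ steps of one-dimensional GD. By Theorem 3.2 with a single task, it equals $h_m(t)+O(1)$. Since $\max_mh_m(t)=\ln t+O(1)$, convergence in the direction of $\hat w$ forces $h_m(t)/\ln t\to1$ for every $m$. ∎
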